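# A sharp power boundary for familywise error control in well-conditioned linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how powerful a test of the coefficients of a full-rank linear Gaussian model can be, when the familywise error rate (FWER) must be at most $\alpha$ for every coefficient vector. The noise covariance is known, and the whitened design has unit columns and a bounded condition number. Power is evaluated as $p\to\infty$, at random vectors with about $s=p^a$ non-null coefficients. Their amplitudes, on the scale $\sqrt{2\log p}$, follow a symmetric light-tailed law with full support. We prove that no procedure detects at a rate above $\alpha$ the coefficients whose square lies below
$$\max\Big\{2\log p,\ \frac{2\log s}{1-\rho_j^2},\ \frac{V_j+1}{2}\log s\Big\}$$
by a fixed factor. Here $V_j$ is the variance inflation factor of column $j$ and $\rho_j$ is its largest absolute correlation with another column. We build a procedure that controls the FWER for every full-rank design. Without knowing $s$, it attains this boundary when $a<1/2$, and for all $a<1$ when the correlations are at most $(\log p)^{-4}$. Fixed thresholds on the maximum likelihood estimator, including those of minimal volume, need $2V_j\log p$. For Gaussian designs with $p/n\to\gamma\in(0,1)$, the cost of variance inflation can be removed for every $a<1$ if and only if $\gamma\le 2/3$.

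**Keywords:** Familywise error rate, Optimal power, Variance inflation, Rare effects, Matrix paving.

## 1 Introduction

We observe
$$Y=X\beta+\varepsilon, \tag{1}$$
where the fixed $n\times p$ matrix $X$ has linearly independent columns $X_1,\dots,X_p$ and the noise is centered Gaussian with a known invertible covariance. After whitening and rescaling, we may assume that $\varepsilon\sim\mathcal N(0,Id_n)$ and $\|X_j\|=1$. Put $\mathcal A=\{j:\beta_j\ne0\}$. A procedure, possibly randomized, returns a set $\mathcal R$ of indices for which the hypothesis $\beta_j=0$ is rejected. It has *level* $\alpha$ if
$$\mathbb P_\beta(\mathcal R\not\subset\mathcal A)\le\alpha\qquad\text{for every }\beta\in\mathbb R^p. \tag{2}$$

The classical procedures [Holm, 1979, Romano and Wolf, 2005] compare the components of the maximum likelihood estimator $\hat\beta$ with thresholds. Tardivel, Servien and Concordet [preprint, 2021] asked whether a lasso-type method could be more powerful. They optimized the volume of the acceptance region over all transformations that orthogonalize the design, and found that the optimum again thresholds $\hat\beta$. They therefore recommended this estimator, with thresholds of minimal volume. Their result leaves open the best power among *all* procedures satisfying (2).

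Existing optimality results for the FWER concern restricted classes, such as monotone rules [Lehmann et al., 2005] or single-step thresholds on p-values [Meinshausen et al., 2011]. Others compute optimal rules for exchangeable tests [Rosset et al., 2022, Dubey and Huo, 2026]. For correlated designs with rare effects, Ji and Jin [2012] and Jin et al. [2014] obtained sharp phase diagrams for variable selection, and Ke et al. [2024] did so for knockoffs. These diagrams measure errors under a sparse model, so they do not determine the cost of validity at every $\beta$. Several methods use sparsity while remaining valid without it [Barber and Candès, 2015, Janson and Su, 2016, Sengupta and Janson, 2024]. To our knowledge, the limit of what such methods can achieve under (2) was unknown.

Write
$$G=X^TX,\qquad \Sigma=G^{-1},\qquad V_j=\Sigma_{jj},\qquad \rho_j=\max_{k\ne j}|G_{jk}|.$$
Suppose that about $s=p^a$ randomly placed coefficients are non-null, with amplitudes drawn from a law with full support. We show that the critical size of $\beta_j$ is $\tau_j$, where
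$$\tau_j^2=\max\Big\{2\log p,\ \frac{2\log s}{1-\rho_j^2},\ \frac{V_j+1}{2}\log s\Big\}. \tag{3}$$
The lower bound holds for all designs with bounded condition number and all $a\in(0,1)$. It is attained for all these designs when $a<1/2$, and for those with weakly correlated columns when $a<1$.

The first term of (3) is the Bonferroni threshold of an orthogonal design. The second is the cost of separating two correlated columns, of a kind familiar from the variable selection papers above. The third is the cost of requiring (2) at vectors that are not sparse. Fixed thresholds on $\hat\beta$ need $2V_j\log p$, so they are suboptimal in these settings as soon as the $V_j$ stay away from 1.

Section 2 introduces the asymptotic model and treats Gaussian designs. Section 3 states the general result, and Section 4 constructs the procedure. Section 5 compares it with existing methods. The proofs are in the appendices.

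## 2 Weakly correlated columns

Put $L=\log p$ and $\ell=\sqrt{2L}$. Limits are taken as $p\to\infty$, and $\alpha\in(0,1)$ is fixed unless stated otherwise. The following model is used only to evaluate power.

**(R)** We have $s=p^a$ with $a\in(0,1)$ fixed. The $\beta_j$ are independent of each other and of the noise. Each is zero with probability $1-s/p$, and is otherwise distributed as $\ell\xi$. The law of $\xi$ is fixed and symmetric, $\mathbb P(\xi=0)=0$, and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$.

The *average power* is $\Pi(\mathcal R)=\mathbb E|\mathcal R\cap\mathcal A|/s$. Let $\Pi^{\rm opt}$ be its supremum over all procedures of level $\alpha$, including those that know $s$ and the law of $\xi$.

Columns can be almost pairwise orthogonal and still have large variance inflation factors. Gaussian designs are the standard example.

**Proposition 1** *Let $X$ be obtained by normalizing the columns of a matrix with independent $\mathcal N(0,1)$ entries, with $p/n\to\gamma\in(0,1)$. Assume (R), where $\xi$ has a continuous distribution function and support $\mathbb R$. For almost every sequence of designs, held fixed in (2),*
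$$\Pi^{\rm opt}\longrightarrow\alpha+(1-\alpha)\,\mathbb P\Big(\xi^2>\max\Big\{1,\frac{a(2-\gamma)}{4(1-\gamma)}\Big\}\Big).$$

The term $\alpha$ comes from the uninformative option of rejecting everything with probability close to $\alpha$. The maximum equals 1, its value for an orthogonal design, for every $a<1$ exactly when $\gamma\le2/3$. Thus three observations for every two variables suffice to remove the first-order cost of variance inflation.

## 3 General case: the boundary of detectable effects

We use two conditions.

**(D)** The eigenvalues of $G$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

**(S)** Either $a<1/2$, or $\max_j\rho_j\le L^{-4}$.

The squared distance from $X_j$ to the span of the other columns is $1/V_j$. Under (D), this gives $1\le(1-\rho_j^2)^{-1}\le V_j\le\kappa$, and hence $\ell\le\tau_j\le\sqrt\kappa\,\ell$. For $\eta\in(0,1)$, put
$$\mathcal A^-=\{j:0<|\beta_j|\le(1-\eta)\tau_j\},\qquad \mathcal A^+=\{j:|\beta_j|\ge(1+\eta)\tau_j\}.$$

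**Theorem 1** *Assume (D) and (R), and fix $\eta\in(0,1)$.*

*(i) If the law of $\xi$ has support $\mathbb R$, then every sequence of procedures of level $\alpha$ satisfies*
$$\mathbb E|\mathcal R\cap\mathcal A^-|\le\alpha\,\mathbb E|\mathcal A^-|+o(s).$$

*(ii) If (S) holds, then the level $\alpha$ procedure $\hat{\mathcal R}$ of Section 4, which uses only $X$, $Y$ and $\alpha$, satisfies*
$$\mathbb E|\mathcal A^+\setminus\hat{\mathcal R}|=o(s).$$
*This remains true if $\alpha$ depends on $p$ with $\log(1/\alpha)=o(L)$.*

**Corollary 1** *Assume (D), (R) and (S), where $\xi$ has a continuous distribution function and support $\mathbb R$. Put $\Pi^*=p^{-1}\sum_j\mathbb P(\ell|\xi|>\tau_j)$. Then*
$$\Pi(\hat{\mathcal R})\ge\Pi^*-o(1)\qquad\text{and}\qquad\Pi^{\rm opt}=\alpha+(1-\alpha)\Pi^*+o(1).$$

We now explain informally where the third term of (3) comes from. Let $\tilde X_j$ be the $j$th column of $X\Sigma$, so that
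$$\hat\beta_j=\tilde X_j^TY,\qquad \tilde X_j^TX_k=\mathbf 1_{j=k},\qquad \tilde X_j^T\tilde X_k=\Sigma_{jk}.$$
Given an effect size $t$, put
$$\lambda_j=\frac t{V_j+1},\qquad \theta_j^0=\lambda_j(V_jX_j-\tilde X_j). \tag{4}$$
The vector $\theta_j^0$ is a combination, generally dense, of the columns other than $X_j$. It lies near both the effect $tX_j$ and a weaker effect:
$$\|tX_j-\theta_j^0\|^2=\lambda_j^2(V_j+3),\qquad \|\theta_j^0-\lambda_j(V_j-1)X_j\|^2=\lambda_j^2(V_j-1). \tag{5}$$

Plant such vectors at $K$ indices. If $K\gg e^{\lambda_j^2(V_j+3)/2}$, noise makes some of them look like effects of size $t$. If $K^2e^{\lambda_j^2(V_j-1)}\ll s$, they cannot be detected among the true effects. Both conditions can be met when $2t^2/(V_j+1)<\log s$.

## 4 A procedure that attains the boundary

The procedure groups the hypotheses whose data resemble an isolated effect of size $t$. It rejects a group when an upper confidence bound on its expected number of true nulls is small.

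Several ingredients are borrowed. The graph of strong correlations comes from Ji and Jin [2012] and Jin et al. [2014]. Separating $\hat\beta_j$ from the nuisance statistics follows Fithian and Lei [2022]. Estimating a number of nulls from a control region goes back to Schweder and Spjøtvoll [1982] and underlies knockoffs. Bounding a nuisance quantity before testing follows Berger and Boos [1994]. The sharp constant comes from the position of the control region and from a filter that removes the contribution of isolated true effects.

Let $p\ge16$, and let $\bar\Phi$ be the standard normal tail function. Set
$$r=L^{1/4},\qquad m=\lceil2L/\log L\rceil,\qquad \nu=(1-e^{-1/\log L})^{2m},\qquad \chi_b(x)=\min\{1,(b+1-x)_+\}.$$

**Local statistics.** Let $\mathcal K_j=\{k:|G_{jk}|>L^{-4}\}$, which contains $j$. Let $M_j$ be the matrix with rows
$$\tilde X_j^T,\qquad (X_j-\tilde X_j/V_j)^T,\qquad X_k^T\quad(k\in\mathcal K_j\setminus\{j\}).$$
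The first row is orthogonal to all the others. Define the seminorm $\|y\|_j=\|M_jy\|_\infty$, and let $\Lambda$ be the largest eigenvalue of $\sum_jM_j^TM_j$. Then
$$|X_j^Ty|\le2\|y\|_j,\qquad \sum_j\|y\|_j^2\le\Lambda\|y\|^2. \tag{6}$$
The event that $j$ resembles an effect of size $t$ is $R_{j,t}=\{\|Y-tX_j\|_j\le r\}$.

**Control region.** Put
$$\mu_j=\frac{2t}{V_j+1},\qquad y_{j,t}=tX_j-\mu_j\tilde X_j,\qquad t_j'=-t\,\frac{V_j-1}{V_j+1}.$$
The vectors $M_j(tX_j)$ and $M_jy_{j,t}$ differ only in their first entries, which are $t$ and $t_j'$. With $Z\sim\mathcal N(0,1)$, define
$$\omega_{j,t}=\frac{\mathbb P(|\sqrt{V_j}Z-t|\le r)}{\mathbb P(|\sqrt{V_j}Z-t_j'|\le r)}\le1,\qquad h_{j,t}(y)=\omega_{j,t}\,\chi_r(\|y-y_{j,t}\|_j).$$

**Filter.** With $d_j=X_j-\tilde X_j$, put
$$g_{j,t}(y)=\frac1\nu\sum_{i=0}^{2m}(-1)^i\binom{2m}{i}\,h_{j,t}\Big(y-\frac i\ell d_j\Big)\exp\Big(\frac i\ell d_j^Ty-\frac{i^2}{2\ell^2}\|d_j\|^2\Big).$$
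This is a compactly supported Lipschitz function of $M_jy$. Let $B_{j,t}$ be its Lipschitz constant with respect to $\|\cdot\|_j$. Put
$$b_j=r+2+2mV_j/\ell,\qquad \psi_{j,t}(y)=\chi_{b_j}(\|y-y_{j,t}\|_j).$$
Since $\|d_j\|_j\le V_j$, we have $\psi_{j,t}=1$ on a neighbourhood of the support of $g_{j,t}$.

The procedure $\hat{\mathcal R}$ has four steps.

1. Partition the indices into classes $J$ according to the value of $(\lfloor LV_j\rfloor,\lfloor L\rho_j\rfloor)$. A *cell* is a pair $(J,t)$, where $t$ is an integer with $|t|\le L$. If there are $n_c$ cells, put $\delta=\alpha/(4n_c)$.

2. For each cell, compute $T=\sum_{j\in J}g_{j,t}(Y)$, $Q=\sum_{j\in J}\psi_{j,t}(Y)^2$, $B=\max_{j\in J}B_{j,t}$ and
$$U=p\,\bar\Phi\Big(|t|-2r-\frac\ell{\log L}\Big)+T+B\sqrt{\frac\Lambda\delta\Big(2Q+\frac{4\Lambda}\delta\Big)}. \tag{7}$$

3. Call the cell *open* if $U\le\delta$. For each open cell $(J,t)$, reject every $j\in J$ for which $R_{j,t}$ occurs.

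4. Also reject every $j$ with $|\hat\beta_j|>\sqrt{V_j}\,\bar\Phi^{-1}(\alpha/(4p))$.

**Theorem 2** *For every $p\ge16$, every design of rank $p$ and every $\alpha\in(0,1)$, the procedure $\hat{\mathcal R}$ satisfies (2).*

## 5 Comparison with existing procedures

### 5.1 Thresholds on the maximum likelihood estimator

**Proposition 2** *Assume (D). Suppose that the rule rejecting $j$ when $|\hat\beta_j|>c_j$ has level $\alpha$, where the $c_j$ are non-random. For every $\eta\in(0,1)$, all but $o(p)$ indices satisfy $c_j>(1-\eta)\sqrt{2V_j\log p}$. If (R) also holds and $\xi$ has a continuous distribution function, the average power is at most $p^{-1}\sum_j\mathbb P(\xi^2>V_j)+o(1)$.*

This covers the Bonferroni, single-step max-$t$ and minimal-volume thresholds. By contrast,
$$\frac{\tau_j^2}{2V_j\log p}\le\max\{1/V_j,\ a\}.$$
Table 1 evaluates the limits for Gaussian designs.

| $\gamma$ | limit of $V_j$ | limit of $\tau_j^2/(2\log p)$ | bound of Proposition 2 | limit of $\Pi^*$ |
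|---|---|---|---|---|
| 1/2 | 2 | 1 | 0.157 | 0.317 |
| 2/3 | 3 | 1 | 0.083 | 0.317 |
| 9/10 | 10 | 11/8 | 0.002 | 0.241 |

Table 1: Limiting values for $a=1/2$ and $\xi\sim\mathcal N(0,1)$, computed from the formulas above.

The equicorrelated example of Tardivel et al., with a fixed positive correlation, does not satisfy (D). There, in our normalization, $\hat\beta-\beta$ is the sum of one common $O_P(1)$ term and independent errors of variance $1+o(1)$. Equal thresholds $(1+o(1))\ell$ then control the FWER, however large the limit of $V_j$ is. So (D) cannot simply be dropped from Theorem 1(i).

### 5.2 Screening and knockoffs

Screening reduces the number of hypotheses before testing [Wasserman and Roeder, 2009]. Even if a list of about $s$ candidates were supplied at no cost, a Bonferroni test of their $\hat\beta_j$ would need $\beta_j^2\approx2V_j\log s$. The third term of (3) is smaller by the factor $4V_j/(V_j+1)$.

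Theorem 1(i) applies to every screening, lasso or fixed-design knockoff method that satisfies (2). It does not apply to methods whose error guarantee is averaged over a random design.

## 6 Conclusions

Under the assumptions of Corollary 1, formula (3) determines the optimal average power among all procedures that control the FWER. The statistics $X_j^TY$, used together with $\hat\beta_j$, improve on fixed thresholds at the first order. Control at every coefficient vector has a cost, and that cost is absent whenever $s^{V_j+1}\le p^4$.

For $a\ge1/2$ and correlations above $L^{-4}$, we prove only the lower bound. Unknown noise variances and unbounded condition numbers are not treated. Finally, although the level guarantee holds in finite samples, the power analysis discards factors $p^{o(1)}$ that are large at realistic dimensions. We make no claim of a finite-sample gain for the constants of Section 4.

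## 7 Appendix 1: construction of least favourable coefficients

This appendix proves Theorem 1(i). The use of an undetectable sparse mixture follows Ingster [1997]. We reduce to independent observations with the following result.

**Paving theorem** [Marcus et al., 2015]. *For every $\zeta>0$ there is an integer $N$ with the following property. The index set of any Hermitian matrix $A$ with zero diagonal can be split into $N$ classes $J$ such that $\|A_{JJ}\|\le\zeta\|A\|$ in operator norm.*

By taking Hermitian and skew-Hermitian parts and intersecting partitions, one can pave any fixed number of zero-diagonal square matrices simultaneously.

Put $\eta'=\eta/2$. Fix $\zeta<\min\{\eta',1/(2\kappa+2)\}$, positive and sufficiently small in terms of $a,\eta,\kappa$. Below, $C$ depends only on $\kappa$, while $c>0$ may depend on all fixed parameters. Since $\xi$ has full support,
$$\inf_{|x|\le\sqrt\kappa}\mathbb P(|\xi-x|\le\zeta)>0. \tag{8}$$

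Cover $[-\sqrt\kappa\ell,\sqrt\kappa\ell]$ by a bounded number of disjoint intervals of length $2\zeta\ell$. Fix one of them, $I$, with center $t$. We need only consider the indices $j$ for which $I$ meets $[-(1-\eta)\tau_j,(1-\eta)\tau_j]$. They satisfy
$$t^2\le(1-\eta')\tau_j^2. \tag{9}$$
We give each such index a type, a block $\mathcal B_j$ of indices, a subspace $E_j$ and a point $\theta_j^0\in E_j$.

* **Type 1.** If $t^2\le(1-\eta')2L$, all these indices have type 1. Take $\mathcal B_j=\{j\}$, $E_j=\mathrm{span}(X_j)$ and $\theta_j^0=0$. If this inequality fails, then $\tau_j^2>2L$ and one of the next two types applies.

* **Type 2.** The second term attains the maximum in (3), so $\rho_j^2>1-a$. Choose $i=i(j)\ne j$ with $|G_{ij}|=\rho_j$. Take $\mathcal B_j=\{j,i\}$, $E_j=\mathrm{span}(X_j,X_i)$ and $\theta_j^0=tG_{ij}X_i$.

* **Type 3.** Only the third term attains the maximum, so $V_j>3$. Take $\mathcal B_j=\{j\}$, $E_j=\mathrm{span}(X_j,\tilde X_j)$ and $\theta_j^0$ as in (4).

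Let $P_j$ be the orthogonal projection onto $E_j$.

**Lemma 1** *The indices of each type can be split into a bounded number of classes $J$ such that $\sum_{j\in J}P_j\preceq(1+\zeta)Id_n$. Within a class, the blocks are disjoint.*

**Proof** For type 1, pave $G-Id_p$. For types 2 and 3, complete $X_j$ to an orthonormal basis of $E_j$ with
$$\frac{X_{i(j)}-G_{i(j)j}X_j}{\sqrt{1-\rho_j^2}}\qquad\text{or}\qquad\frac{X_j-\tilde X_j}{\sqrt{V_j-1}},$$
respectively. Let $F_1$ and $F_2$ have the first and second basis vectors as columns.

Both matrices have bounded operator norm by (D). For type 2, this uses that an index $i$ equals $i(j)$ at most $\kappa/(1-a)$ times, since $\sum_jG_{ij}^2\le\kappa$. The four matrices $F_u^TF_v-\mathbf 1_{u=v}Id$ have zero diagonal. Pave them so that each restriction has norm at most $\zeta/2$. On each class, the Gram matrix of all the basis vectors then has norm at most $1+\zeta$, which is the first claim.

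Two overlapping blocks would give $\sum_{j\in J}P_j$ a norm of at least 2. □

Fix such a class $J$, and put $\theta_j=\sum_{k\in\mathcal B_j}\beta_kX_k$. By Lemma 1 we may write
$$Y=\sum_{j\in J}Y_j+Y',\qquad Y_j=\theta_j+(1+\zeta)^{-1/2}Z_j. \tag{10}$$
The $Z_j$ are independent standard Gaussian vectors in the spaces $E_j$. The independent remainder $Y'$ contains the effects outside the blocks and a Gaussian noise of covariance $Id_n-(1+\zeta)^{-1}\sum_{j\in J}P_j$.

Define the *signal event*
$$\mathsf S_j=\{j\in\mathcal A^-,\ \beta_j\in I,\ \theta_j=\beta_jX_j\}.$$
We also define a probability $\mathbb P_1$ and *impostor events* $\mathsf I_j$.

* For type 1, take $\mathbb P_1=\mathbb P$ and $\mathsf I_j=\{\beta_j=0\}$.

* For type 2, take $\mathbb P_1=\mathbb P$ and $\mathsf I_j=\{\beta_j=0,\ |\beta_{i(j)}-tG_{i(j)j}|\le\zeta\ell\}$.

* For type 3, obtain $\mathbb P_1$ by replacing $\theta_j$ with $\theta_j^0$ in (10), independently for each $j$, with probability
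$$q_j=p^{-1}s^{\eta'/4}e^{\lambda_j^2(V_j+3)/2}.$$
Let $\mathsf I_j$ be the event of replacement, on which $\mathsf S_j$ is declared not to occur.

For type 3, (9) gives
$$q_j^2e^{\lambda_j^2(V_j-1)}=p^{-2}s^{\eta'/2}e^{2t^2/(V_j+1)}\le p^{-2}s^{1-\eta'/2}. \tag{11}$$
In particular $q_j\le\sqrt s/p$. For all three types, (5), (8) and (9) give
$$p\,\mathbb P_1(\mathsf I_j)\,e^{-\|tX_j-\theta_j^0\|^2/2}\ge c\,s^{\eta'/4}. \tag{12}$$

**Lemma 2** *(a) The total variation distance between the laws of $((Y_j,\mathbf 1_{\mathsf S_j})_{j\in J},Y')$ under $\mathbb P$ and $\mathbb P_1$ tends to zero.*

*(b) Every procedure of level $\alpha$ satisfies $\mathbb P_1(\mathsf I_j\text{ occurs for some }j\in\mathcal R\cap J)\le\alpha+o(1)$.*

**Proof** Both claims are immediate for types 1 and 2. Consider type 3.

(a) By (8), the event $|\beta_j-\lambda_j(V_j-1)|\le\zeta\ell$ has probability at least $cs/p$. It is disjoint from $\mathsf S_j$, because
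$$|t-\lambda_j(V_j-1)|=2|\lambda_j|\ge\ell/(\kappa+1)>2\zeta\ell.$$
For Gaussian densities $f,f'$ with covariance $(1+\zeta)^{-1}Id$ and means at distance $x$, we have $\int f^2/f'=e^{(1+\zeta)x^2}$. This integral is convex in $f'$. By (5), the $\chi^2$ divergence of the $\mathbb P_1$-law of $(Y_j,\mathbf 1_{\mathsf S_j})$ from its $\mathbb P$-law is therefore at most
$$q_j^2\,\frac p{cs}\exp\Big((1+\zeta)\big(|\lambda_j|\sqrt{V_j-1}+\zeta\ell\big)^2\Big)\le\frac{s^{-\eta'/2}p^{C\zeta}}{cp},$$
where we used (11). For small $\zeta$, the sum over $j$ tends to zero. Independence gives (a).

(b) Let $S=\{j\in J:\mathsf I_j\text{ occurs}\}$. Given the coefficients and the replacements, $Y$ has law $\mathcal N(\theta,Id_n)$ for a vector $\theta$ in the column space of $X$. For $j\in S$, the coefficient of $X_j$ in $\theta$ is
$$u_j=-\sum_{k\in S\setminus\{j\}}\lambda_k\Sigma_{jk}.$$
The right side is independent of $\mathsf I_j$. Put $q=\max_jq_j$. The off-diagonal part of $\Sigma$ has operator norm at most $\kappa$ and squared Frobenius norm at most $\kappa^2p$. Separating variances and squared means gives
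$$\mathbb E_1\sum_{j\in S}u_j^2\le CL(q^2p+q^3p)\le CLs/p\longrightarrow0.$$

Replace $\theta$ by $\theta-\sum_{j\in S}u_jX_j$. All hypotheses in $S$ are now true, so (2) applies to them. The replacement changes the conditional law of $Y$ by at most $(\kappa\sum_{j\in S}u_j^2)^{1/2}$ in total variation. Taking expectations gives (b). □

**Proof (Theorem 1(i))** Let $\mathcal F$ be generated by the $Y_j$, by $Y'$ and by the randomization of the procedure. Put
$$\pi_j^S=\mathbb P_1(\mathsf S_j\mid Y_j),\qquad \pi_j^I=\mathbb P_1(\mathsf I_j\mid Y_j),\qquad \mathsf T_j=\{\|Y_j-tX_j\|\le2\zeta\ell\}.$$
We have $\mathbb P_1(\mathsf S_j)\le s/p$, and $\mathbb P_1(\mathsf S_j\setminus\mathsf T_j)=o(s/p)$ uniformly in $j$.

On $\mathsf I_j$, the vector $\theta_j$ is within $\zeta\ell$ of $\theta_j^0$. Moreover $\|tX_j-\theta_j^0\|\le|t|\le\sqrt\kappa\ell$. On $\mathsf T_j$, Bayes' formula and (12) thus give
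$$\pi_j^I\ \ge\ \pi_j^S\,\frac{p\,\mathbb P_1(\mathsf I_j)}{s}\exp\Big(-\frac{1+\zeta}2\big(\|tX_j-\theta_j^0\|+3\zeta\ell\big)^2\Big)\ \ge\ \frac{p^{c_0}}s\,\pi_j^S,$$
with $c_0=a\eta'/8$, provided that $\zeta$ is small and $p$ is large.

Define
$$H=\frac1s\sum_{j\in\mathcal R\cap J}\pi_j^S\mathbf 1_{\mathsf T_j},\qquad \Omega=\{H\ge p^{-c_0/2}\}.$$
Given $\mathcal F$, the set $\mathcal R$ is fixed and the events $\mathsf I_j$ are independent. The conditional probability that no impostor is rejected is therefore at most $e^{-p^{c_0}H}$. Lemma 2(b) yields $\mathbb P_1(\Omega)\le\alpha+o(1)$.

Let $W=\sum_{j\in J}\mathbf 1_{\mathsf S_j}$ and $W'=\sum_{j\in\mathcal R\cap J}\mathbf 1_{\mathsf S_j}$. Under both probabilities, $W$ has mean and variance at most $s$. Also $\mathbb E_1W\le\mathbb EW$. Hence
$$\mathbb E_1W'\le\mathbb E_1(W\mathbf 1_\Omega)+s\,\mathbb E_1(H\mathbf 1_{\Omega^c})+\sum_{j\in J}\mathbb P_1(\mathsf S_j\setminus\mathsf T_j)\le\alpha\,\mathbb EW+o(s).$$
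By Lemma 2(a),
$$\mathbb EW'\le\mathbb E\min(W',s)+\sqrt s\le\mathbb E_1W'+o(s).$$

It remains to sum over the bounded number of classes, types and intervals. The only elements of $\mathcal A^-$ not counted have type 2 and $\beta_{i(j)}\ne0$. Their expected number is $O(s^2/p)=o(s)$. □

## 8 Appendix 2: Proofs

In the next two lemmas and in the proof of Theorem 2, $\beta$ is fixed and arbitrary.

**Lemma A** *Put $w_j=\sum_{k\ne j}G_{jk}\beta_k$. Then*
$$\mathbb Eg_{j,t}(Y)=\nu^{-1}(1-e^{w_j/\ell})^{2m}\,\mathbb Eh_{j,t}(Y)\ge0. \tag{13}$$
*For every cell, the quantity $e_{J,t}=\sum_{j\in J\setminus\mathcal A}\mathbb P(R_{j,t})$ satisfies*
$$e_{J,t}\le p\,\bar\Phi(|t|-2r-\ell/\log L)+\mathbb ET.$$

**Proof** For $u\in\mathbb R^n$ and bounded $h$, a Gaussian change of mean gives
$$\mathbb E\big[h(Y-u)e^{u^TY-\|u\|^2/2}\big]=e^{u^TX\beta}\,\mathbb Eh(Y).$$
Since $d_j^TX\beta=w_j$, the binomial formula gives (13).

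Let $\beta_j=0$. The first entry of $M_jY$ has law $\mathcal N(0,V_j)$ and is independent of the other entries. Consequently,
$$\mathbb P(R_{j,t})=\omega_{j,t}\,\mathbb P(\|Y-y_{j,t}\|_j\le r)\le\mathbb Eh_{j,t}(Y). \tag{14}$$
If $|w_j|\ge\ell/\log L$, the factor in (13) is at least 1, so $\mathbb P(R_{j,t})\le\mathbb Eg_{j,t}(Y)$.

Otherwise, we use that $X_j^TY\sim\mathcal N(w_j,1)$ and that $R_{j,t}$ implies $|X_j^TY-t|\le2r$. This gives $\mathbb P(R_{j,t})\le\bar\Phi(|t|-2r-\ell/\log L)$. Summing proves the claim, because every term of $\mathbb ET$ is non-negative. □

**Lemma B** *For every cell, $\operatorname{var}(T)\le\Lambda B^2\,\mathbb EQ$ and $\operatorname{var}(Q)\le4\Lambda\,\mathbb EQ$.*

**Proof** View $T$ and $Q$ as functions of $y$. Near a point $y$, only the terms of $T$ with $\psi_{j,t}(y)=1$ can be non-zero, and there are at most $Q(y)$ of them. The Cauchy–Schwarz inequality and (6) give $\|\nabla T\|^2\le\Lambda B^2Q$ almost everywhere.

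By (6), $\sqrt Q$ is $\sqrt\Lambda$-Lipschitz, so $\|\nabla Q\|^2\le4\Lambda Q$ almost everywhere. Both claims follow from the Gaussian Poincaré inequality $\operatorname{var}f(Y)\le\mathbb E\|\nabla f(Y)\|^2$. □

**Proof (Theorem 2)** Fix a cell. By Lemma B and Chebyshev's inequality, the following hold together with probability at least $1-2\delta$:
$$\mathbb ET\le T+B\sqrt{\Lambda\,\mathbb EQ/\delta},\qquad \mathbb EQ\le Q+\sqrt{4\Lambda\,\mathbb EQ/\delta}.$$
The second inequality implies $\mathbb EQ\le2Q+4\Lambda/\delta$. By Lemma A, we then have $e_{J,t}\le U$.

The number $e_{J,t}$ is not random. If it exceeds $\delta$, the cell is open with probability at most $2\delta$. Otherwise, the cell produces a false rejection with probability at most $\delta$. Step 3 thus errs with probability at most $2\delta n_c=\alpha/2$. Step 4 errs with probability at most $\alpha/2$. □

We turn to power. Under (D), the bound $\sum_kG_{jk}^2\le\kappa$ gives $|\mathcal K_j|\le\kappa L^8$. Hence $\Lambda=O(L^8)$, $n_c=O(L^3)$ and $\delta=p^{-o(1)}$.

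**Lemma C** *Under (D), (R) and (S), with probability tending to one, the vector $\beta$ has the following properties:*

*(a) $|\mathcal A|\le2s$;*

*(b) $|\mathcal A\cap\mathcal K_j|\le1$ for every $j$;*

*(c) $|\sum_{k\notin\mathcal K_j}G_{jk}\beta_k|\le1$ for every $j$.*

**Proof** Property (a) follows from Chebyshev's inequality. Property (b) is automatic if $\max_j\rho_j\le L^{-4}$. If $a<1/2$, it fails with probability at most $p(\kappa L^8)^2(s/p)^2\to0$.

The exponential moment of $\xi$ implies that $\max_k|\beta_k|\le L^2$ with probability tending to one. After truncation at this level, the terms in (c) are independent, centered and bounded by $L^{-2}$. Their total variance is $O(Ls/p)$, which is at most $L^{-2}$ for large $p$. Bernstein's inequality bounds the probability of failure for one $j$ by $2e^{-3L^2/8}$. A union bound completes the proof. □

**Proof (Theorem 1(ii))** Fix $\beta$ with the properties of Lemma C, and let $j\in\mathcal A^+$. We show that $j$ is rejected with probability tending to one, uniformly in such $\beta$ and $j$. This suffices because $\mathbb E|\mathcal A|^2=O(s^2)$.

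If $|\beta_j|\ge2\sqrt\kappa\ell$, Step 4 rejects $j$ with probability tending to one. Otherwise, let $t$ be an integer nearest to $\beta_j$, and let $J$ be the class of $j$. For large $p$, the pair $(J,t)$ is a cell.

Properties (b) and (c) give $\|X\beta-tX_j\|_j=O(1)$. The vector $M_j\varepsilon$ has $O(L^8)$ entries, each of variance at most $\kappa$. Since $r=L^{1/4}$, it follows that $\mathbb P(R_{j,t})\to1$. It remains to show that the cell is open with probability tending to one.

*First step: the size of the statistics.* The values $V_k$ and $\rho_k$ vary by at most $1/L$ within $J$. For large $p$ and all $k\in J$, we therefore have
$$(1+\eta)\tau_k^2\le t^2\le9\kappa\ell^2,\qquad \mu_k^2=\mu_j^2+O(1). \tag{15}$$
Write $\mu=\mu_j$. Since $(t^2-t_k'^2)/V_k=\mu_k^2$ and $r\ell=o(L)$, we get $\omega_{k,t}=e^{-\mu^2/2}p^{o(1)}$.

We have $b_k=o(\ell)$, and $|d_k^Ty|=O(\ell)$ on the support of $\psi_{k,t}$. On this set, the exponentials in $g_{k,t}$ and their Lipschitz constants are at most $e^{O(m)}$. The binomial coefficients sum to $4^m$, and $\nu^{-1}=e^{O(m\log\log L)}$. All these factors are $p^{o(1)}$, so
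$$B+\max_{k\in J}\sup_y|g_{k,t}(y)|\le e^{-\mu^2/2}p^{o(1)}. \tag{16}$$

*Second step: visits to the control region.* Put $\pi_k=\mathbb P(\psi_{k,t}(Y)>0)$. If $\mathcal A\cap\mathcal K_k$ is empty, let $v=y_{k,t}$. If $\mathcal A\cap\mathcal K_k=\{i\}$, let $v$ be the projection of $y_{k,t}$ onto $X_i^\perp$.

The vector $v$ is a combination of $X_k$, $\tilde X_k$ and possibly $X_i$, with coefficients $O(\ell)$. Properties (b) and (c) give $v^TX\beta=O(\ell)$, the contribution of $\beta_i$ being zero because $v^TX_i=0$. When $\psi_{k,t}(Y)>0$, we have
$$v^TY\ge v^Ty_{k,t}-O(\ell b_k)=\|v\|^2-o(L).$$
Markov's inequality for $e^{v^T\varepsilon}$ yields $\pi_k\le e^{-\|v\|^2/2}p^{o(1)}$.

Using $2t=\mu_k(V_k+1)$, we find $\|y_{k,t}\|^2=t^2-\mu_k^2$. There are three cases.

* If $\mathcal A\cap\mathcal K_k$ is empty, then $\|v\|^2=t^2-\mu_k^2$. There are at most $p$ such indices.

* If $i\ne k$, then $\|v\|^2=t^2(1-G_{ik}^2)-\mu_k^2\ge t^2(1-\rho_k^2)-\mu_k^2$. There are at most $2s\kappa L^8$ such indices.

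* If $i=k$, then $\|v\|^2=\mu_k^2(V_k-1)$. There are at most $2s$ such indices.

The first two terms of (3), with (15), give
$$e^{-\mu^2/2}\sum_{k\in J\setminus\mathcal A}\pi_k\le p^{o(1)}\Big(pe^{-t^2/2}+s\max_{k\in J}e^{-t^2(1-\rho_k^2)/2}\Big)\le s^{-\eta}p^{o(1)}. \tag{17}$$
The third term gives
$$e^{-\mu^2}\sum_{k\in J\cap\mathcal A}\pi_k\le p^{o(1)}\,s\max_{k\in J}e^{-2t^2/(V_k+1)}\le s^{-\eta}p^{o(1)}. \tag{18}$$
Together with (16), these bounds imply $B^2\,\mathbb EQ\le s^{-\eta}p^{o(1)}$.

*Third step: the mean of $T$.* By (16) and (17), the null indices contribute at most $s^{-\eta}p^{o(1)}$ to $\mathbb ET$. For $k\in\mathcal A$, properties (b) and (c) give $|w_k|\le1$. Then (13) gives
$$0\le\mathbb Eg_{k,t}(Y)\le\nu^{-1}(2/\ell)^{2m}=\nu^{-1}(2/L)^m\le p^{-2+o(1)}.$$
Thus $0\le\mathbb ET\le s^{-\eta}p^{o(1)}$. By Lemma B, $\mathbb E|T|\le s^{-\eta/2}p^{o(1)}$.

Finally, the first term of (7) is at most $p^{-\eta+o(1)}$. Since $\mu^2\ge8L/(\kappa+1)^2$, the bound (16) shows that $B$ is at most a fixed negative power of $p$. Therefore $\mathbb E|U|\le p^{-c}$ for some $c>0$ and all large $p$. As $\delta=p^{-o(1)}$, Markov's inequality gives $\mathbb P(U>\delta)\to0$. □

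**Remark** The third term of (3) is due entirely to the uniformity in (2). Suppose that the FWER only has to be controlled on average under (R), and delete this term. The lower bound still holds, because types 1 and 2 use only this average. Under (S), given $\eta$ and $s$, keep Step 4 and open the cells that satisfy the first condition in (15) for all $k\in J$, with the modified boundary. By (14), (17) and Lemma C, these cells produce a false rejection with probability tending to zero.

**Proof (Corollary 1)** The distribution function of $\xi$ is uniformly continuous and $\tau_j/\ell\le\sqrt\kappa$. Hence $\mathbb E|\mathcal A\setminus(\mathcal A^-\cup\mathcal A^+)|/s$ tends to zero with $\eta$, uniformly in $p$. Theorem 1 then gives $\Pi(\hat{\mathcal R})\ge\Pi^*-o(1)$ and $\Pi^{\rm opt}\le\Pi^*+\alpha(1-\Pi^*)+o(1)$.

For the reverse inequality, reject everything with probability $\alpha-1/L$, and otherwise run $\hat{\mathcal R}$ at level $1/L$. □

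**Proof (Proposition 1)** Gaussian singular value bounds [Davidson and Szarek, 2001] and concentration of the column norms give (D), outside an event of exponentially small probability. For $j\ne k$, we have $\mathbb P(|G_{jk}|>L^{-4})\le2e^{-nL^{-8}/2}$.

Each $V_j$ is the ratio of a $\chi_n^2$ variable to a $\chi_{n-p+1}^2$ variable. By concentration, union bounds and the Borel–Cantelli lemma, almost surely (D) and (S) hold for large $p$ and $\max_j|V_j-(1-\gamma)^{-1}|\to0$. Corollary 1 applies. □

**Proof (Proposition 2)** The correlation matrix of $\hat\beta$ has norm at most $\kappa$. By paving, the indices split into a bounded number of classes on which this matrix dominates $(1-\eta)Id$.

Suppose that $N$ indices of one class have $c_j\le(1-\eta)\sqrt{V_j}\ell$. Increasing a centered Gaussian covariance decreases the probability of a symmetric convex set [Anderson, 1955]. At $\beta=0$, this gives
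$$1-\alpha\le\big(1-2\bar\Phi(\sqrt{1-\eta}\,\ell)\big)^N,$$
so $N\le p^{1-\eta+o(1)}$. The bound on power follows because $(\hat\beta_j-\beta_j)/\ell\to0$ in probability, uniformly in $j$. □

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43:2055–2085, 2015.

R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89:1012–1016, 1994.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

P. Dubey and X. Huo. Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986, 2026.

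W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *The Annals of Statistics*, 50:3091–3118, 2022.

S. Holm. A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics*, 6:65–70, 1979.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

L. Janson and W. Su. Familywise error rate control via knockoffs. *Electronic Journal of Statistics*, 10:960–975, 2016.

P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, 40:73–103, 2012.

J. Jin, C.-H. Zhang, and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15:2723–2772, 2014.

Z. T. Ke, J. S. Liu, and Y. Ma. Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. *Journal of Machine Learning Research*, 25, 2024.

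E. L. Lehmann, J. P. Romano, and J. P. Shaffer. On optimality of stepdown and stepup multiple test procedures. *The Annals of Statistics*, 33:1084–1108, 2005.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

N. Meinshausen, M. H. Maathuis, and P. Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *The Annals of Statistics*, 39:3369–3391, 2011.

J. P. Romano and M. Wolf. Exact and approximate stepdown methods for multiple hypothesis testing. *Journal of the American Statistical Association*, 100:94–108, 2005.

S. Rosset, R. Heller, A. Painsky, and E. Aharoni. Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society, Series B*, 84:1105–1128, 2022.

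T. Schweder and E. Spjøtvoll. Plots of P-values to evaluate many tests simultaneously. *Biometrika*, 69:493–502, 1982.

S. Sengupta and L. Janson. The ℓ-test: leveraging sparsity in the Gaussian linear model for improved inference. Preprint, 2024.

P. J. C. Tardivel, R. Servien, and D. Concordet. A powerful multiple testing procedure in linear Gaussian model. Preprint.

P. J. C. Tardivel, R. Servien, and D. Concordet. Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. *Journal de la Société Française de Statistique*, 162(1), 2021.

L. Wasserman and K. Roeder. High-dimensional variable selection. *The Annals of Statistics*, 37:2178–2201, 2009.
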